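# THE ATTAINABLE GAIN FROM A LOCATION SHIFT IN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be a kernel estimator of a density $f$ on the line, with a symmetric kernel satisfying mild conditions and a nonrandom, polynomially small bandwidth. The best location shift of $f_n$, which depends on $f$, lowers the mean integrated squared error by order $n^{-1}$. Takeuchi (1993) raised the problem of obtaining a gain from the data alone. We solve it for densities in the Sobolev space $H^4$. No data-driven shift gains more than $O(n^{-2})$ throughout an open set of densities, and none strictly lowers the error eventually almost surely throughout such a set. Nevertheless, one explicit shift gains $\{4\pi^2\|f'\|^2/D(f)^2+o(1)\}n^{-2}$ at every $f$. Here $D(f)$ is a logarithmic integral of $f'$, finite whenever $f$ is real analytic. The least favourable curves are the solutions of Burgers' equation, and $D(f)$ measures their length between two shocks. For $f\in H^6$, and for gains holding uniformly near these curves, the constant $4\pi^2$ is best possible, and a positive gain of this order exists exactly when a shock lies at finite distance.

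## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from an unknown density $f$ on $\mathbf R$, and consider the kernel estimator

$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(y)=\frac1hK\Big(\frac yh\Big).$$

Replacing $f_n(x)$ by $f_n(x+a)$ changes the integrated squared error by

$$\mathrm{DISE}_n(a)=\int|f_n(x)-f(x-a)|^2dx-\int|f_n(x)-f(x)|^2dx .$$

Takeuchi [18] proved that the minimizer $a_n$ is asymptotically normal. In his simulations with 50 and 100 normal observations it removed about 40% of the error. As $a_n$ depends on $f$, he proposed to estimate it, suggested two estimators without analysing them, and called an estimator $\hat a_n$ *asymptotically efficient* if almost surely $\mathrm{DISE}_n(\hat a_n)\le0$ for all large $n$. We know of no later work on this question.

A *rule* $\hat a$ is a sequence of Borel functions $\hat a_n(X_1,\dots,X_n)$. Its *gain* is the reduction in mean integrated squared error,

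$$\Gamma_n(\hat a,f)=-E_f\,\mathrm{DISE}_n(\hat a_n).$$

The attainable gain is described by $I(f)=\int f'^2$, by the extreme slopes $M_\pm(f)=\max(\pm f')$, and by

$$D_+(f)=-\int f'\log\Big(1-\frac{f'}{M_+}\Big)dx,\qquad D_-(f)=\int f'\log\Big(1+\frac{f'}{M_-}\Big)dx, \tag{1.1}$$

which lie in $(0,\infty]$. Throughout, $f\in H^4$, and the kernel and the nonrandom bandwidth satisfy (2.1) and (2.2).

In Section 2 we show that the gain of $a_n$ has order $n^{-1}$, and we introduce the least favourable curve through $f$. It solves Burgers' equation $\partial_tp=p\,\partial_xp$. In the natural scale of the problem, $D_+$ and $D_-$ are the distances to its forward and backward shocks.

In Section 3 we construct two rules, not depending on $K$ or $h$, for which $n^2\Gamma_n$ converges at every $f$ to

$$G_1(f)=I(f)\Big(\frac1{D_+}+\frac1{D_-}\Big)^2\qquad\text{and}\qquad G_2(f)=\frac{4\pi^2I(f)}{(D_++D_-)^2}, \tag{1.2}$$

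respectively. Both limits are positive when $f$ is real analytic. This is a Stein effect in dimension one. For a univariate normal mean, a locally uniform improvement of order $n^{-2}$ requires the mean to be confined to an interval or a half line. Here no such bound is imposed and the rules are translation invariant. The boundary is created by shock formation.

In Section 4 we prove that the order $n^{-2}$ cannot be exceeded on any open set of densities. For $f\in H^6$ and gains that hold uniformly near the curve, $G_1$ cannot be improved and the constant in $G_2$ is sharp. In particular, at $C^\infty$ densities whose steepest ascent and descent are both straight segments, no such gain of order $n^{-2}$ is possible.

In Section 5 we show that Takeuchi's criterion can be met only trivially. At almost every point of every curve, an asymptotically efficient rule is eventually zero. Section 6 gives the constants for the normal density.

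The closest earlier work is the parametric theory of second order optimality. Levit [13, 14] and Bickel [1] connected it with Dirichlet eigenvalues and positive solutions of Schrödinger equations. Ghosh and Sinha [8] gave an integral test for second order admissibility, in the spirit of Brown [3]. Our rules use the solutions familiar from that theory, one of which gives an optimal Hardy weight in the sense of [7]. Least favourable curves go back to Stein [16], and van der Laan and Gruber [19] define them globally by a differential equation. We also use Stein's integration by parts [17] and the van Trees argument [9]. What is new here is the identification of the curves, the effect of their shocks, and matching bounds in the nonparametric model.

Limits on estimating the best bandwidth were found by Hall and Marron [11], Hall and Johnstone [10], and Devroye and Lugosi [6]. Dalalyan, Golubev and Tsybakov [5] studied second order efficiency for a shift that is a parameter of the model, which is a different problem.

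## 2. Expansion of $\mathrm{DISE}_n(a)$ and the Least Favourable Curve

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbf R)$. Put $\|u\|_{H^k}^2=\sum_{i\le k}\|u^{(i)}\|^2$, and let $H^{-1}$ be the dual of $H^1$. Recall that $\|u\|_\infty\le\|u\|_{H^1}$ and that $\|uv\|_{H^k}\le C\|u\|_{H^k}\|v\|_{H^k}$ for $k\ge1$. Let $\mathcal F$ be the set of probability densities in $H^4$, with the $H^4$ topology, and let

$$\mathcal F_R=\{f\in\mathcal F:\ \|f\|_{H^4}\le R,\ \|f'\|\ge1/R\}.$$

The letters $C,c$ denote positive constants that do not depend on $n$ or on the rule.

We assume that $K$ is an even function of bounded variation with

$$\int K=1,\qquad \int|y|\,|K(y)|\,dy<\infty,\qquad\int|y|\,|dK(y)|<\infty, \tag{2.1}$$

and that the bandwidth $h=h_n>0$ is nonrandom with

$$h_n=O(n^{-\kappa})\quad\text{for some }\kappa>0. \tag{2.2}$$

Every bounded symmetric unimodal density with a finite mean satisfies (2.1), and so do the usual higher order kernels. In both the $L^2$ norm and the supremum norm,

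$$\|K_h*u\|\le C\|u\|,\qquad\|K_h*u-u\|\le Ch\|u'\|. \tag{2.3}$$

If $\bar Z$ is the mean of $n$ i.i.d. Hilbert space valued variables of norm at most $B$, then

$$E\|\bar Z-E\bar Z\|^2\le B^2/n,\qquad P\{\|\bar Z-E\bar Z\|>Bn^{-1/2}+x\}\le e^{-nx^2/(2B^2)}. \tag{2.4}$$

The second bound is the bounded differences inequality [15].

Put $\Delta_n=\|f_n-f\|_{H^{-1}}$ and

$$S_n=\langle f_n,f'\rangle=\frac1n\sum_{i=1}^n(K_h*f')(X_i).$$

Since $K$ is even, the operator $u\mapsto K_h*u'$ is skew-adjoint. Hence $E_fS_n=\langle f,K_h*f'\rangle=0$ for every bandwidth.

**LEMMA 2.1.** *The following hold uniformly in $f\in\mathcal F_R$.*

(i) *$E_f\Delta_n^2\to0$. For each $\delta>0$ there is $c>0$ with $P_f\{\Delta_n>\delta\}\le e^{-cn}$ for large $n$.*

(ii) *For all $a$ we have $|\mathrm{DISE}_n(a)|\le C$ and*

$$|\mathrm{DISE}_n(a)-2aS_n-I(f)a^2|\le a^2(R\Delta_n+R^2|a|). \tag{2.5}$$

(iii) *Let $\mathcal C\subset\mathcal F_R$ be compact in $L^2$ and let $0<\eta<1$. There are $\alpha,\delta>0$ such that, for $f\in\mathcal C$ and $\Delta_n\le\delta$,*

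$$\mathrm{DISE}_n(a)\ge2aS_n+(1-\eta)I(f)a^2\quad(|a|\le\alpha),\qquad\mathrm{DISE}_n(a)>0\quad(|a|>\alpha).$$

PROOF. The variables $K_h(\cdot-X_i)$ are bounded in $H^{-1}$, because they are bounded in $L^1$. Thus (i) follows from (2.3) and (2.4).

Translation preserves the $L^2$ norm, so

$$\mathrm{DISE}_n(a)=2\langle f_n,f-f(\cdot-a)\rangle. \tag{2.6}$$

This is at most $2\|f\|_\infty\int|K|$ in modulus. By Taylor's formula,

$$\mathrm{DISE}_n(a)=2aS_n-2\int_0^a(a-v)\langle f_n,f''(\cdot-v)\rangle\,dv .$$

Moreover

$$-\langle f_n,f''(\cdot-v)\rangle-I(f)=-\langle f_n-f,f''(\cdot-v)\rangle+\langle f',f'(\cdot-v)-f'\rangle,$$

which is at most $R\Delta_n+R^2|v|$ in modulus. This proves (ii), and also the first inequality of (iii) for all small $\alpha$ and $\delta$.

Fix such an $\alpha$. By (2.6), $\mathrm{DISE}_n(a)\ge\|f-f(\cdot-a)\|^2-4R\Delta_n$. The function $\|f-f(\cdot-a)\|^2$ extends continuously to $a=\pm\infty$, with value $2\|f\|^2$. It is positive for $a\ne0$, since no density is periodic. It is therefore bounded away from zero for $f\in\mathcal C$ and $|a|\ge\alpha$, and it remains to decrease $\delta$. ∎

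**PROPOSITION 2.1.** *For every $f\in\mathcal F$,*

$$n\,E_f\inf_a\mathrm{DISE}_n(a)\to-\frac{1}{I(f)}\int ff'^2 .$$

PROOF. We have $nE_fS_n^2\to\int ff'^2$ and $E_fS_n^4=O(n^{-2})$. For the upper bound, put $a=-S_n/I(f)$ in (2.5). For the lower bound, Lemma 2.1(iii) gives $\inf_a\mathrm{DISE}_n(a)\ge-S_n^2/\{(1-\eta)I(f)\}$ outside an event of exponentially small probability. Then let $\eta\to0$. ∎

By (2.5), a rule can gain only through its correlation with $S_n$, which is close to the sample mean of $f'(X_i)$. So we look for a curve of densities whose score at each point $p$ is $p'$. For $t$ in the interval $T(f)=(-1/M_-,1/M_+)$ define $p_t$ by

$$p_t(\xi-tf(\xi))=f(\xi),\qquad\xi\in\mathbf R. \tag{2.7}$$

We call $(p_t)$ *the curve through $f$*. At the ends of $T(f)$ its slope becomes infinite, that is, a shock forms.

**LEMMA 2.2.** *Let $f$ be a density in $H^k$, $k\ge4$. Then each $p_t$ is a density, and*

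$$\partial_tp_t=p_tp_t',\qquad p_t=f\exp\int_0^tp_r'\,dr. \tag{2.8}$$

*The map $t\mapsto p_t$ is locally bounded in $H^k$, continuous in $H^{k-1}$, and continuously differentiable in $H^{k-2}$. The function*

$$s(t)=\int_0^tI(p_r)\,dr=-\int f'\log(1-tf')\,dx \tag{2.9}$$

*maps $T(f)$ onto $(-D_-(f),D_+(f))$, and $D_\pm(p_t)=D_\pm(f)\mp s(t)$.*

PROOF. For $t$ in a compact subset of $T(f)$, the map $\xi\mapsto x=\xi-tf(\xi)$ has derivative $1-tf'$, bounded away from $0$ and $\infty$. Hence $p_t$ is well defined and $\int p_t=\int f(1-tf')=1$. Differentiating (2.7) in $t$ gives the first equation of (2.8), and the second follows from it.

Since $\partial_x=(1-tf')^{-1}\partial_\xi$, the chain rule bounds $p_t$ in $H^k$. Then $p_tp_t'$ is locally bounded in $H^{k-1}$, so $p_t$ is continuous in $H^{k-1}$, and so $p_tp_t'$ is continuous in $H^{k-2}$.

From $p_t'(x)=f'(\xi)/(1-tf'(\xi))$ we get $I(p_t)=\int f'^2/(1-tf')$, which gives (2.9). Monotone convergence identifies the limits of $s$ at the ends of $T(f)$. Finally, $1/M_\pm(p_t)=1/M_\pm(f)\mp t$, and (2.7) shows that the curve through $p_t$ is $r\mapsto p_{t+r}$. This gives the last assertion. ∎

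**EXAMPLE 1.** The set $\{f'\ge M_+/2\}$ is compact, and outside it the integrand of $D_+$ is at most $Cf'^2$. So $D_+<\infty$ if and only if $\log(M_+-f')$ is integrable over this set, and similarly for $D_-$.

If $f\in\mathcal F$ is real analytic, the zeros of $M_\pm\mp f'$ are finite in number and of finite order, so both $D_\pm$ are finite. This covers the normal, logistic and Student densities and finite normal mixtures. In contrast, convolve a triangular density with a $C^\infty$ density of sufficiently short support. The result has $f'=\pm M_\pm$ on intervals, so $D_+=D_-=\infty$.

## 3. Second Order Gain of a Data-Driven Location Shift

The functionals $D_\pm$ can be infinite and are not continuous, so we stop the curve shortly before each shock. The definitions of $I$ and $M_\pm$ make sense for any nonzero $u\in H^2$. For $0<\varepsilon<1/\|u'\|_\infty$ put

$$\sigma(t,u)=-\int u'\log(1-tu')\,dx,\qquad t_\pm(u)=\pm\Big(\frac1{M_\pm(u)}-\varepsilon\Big),\qquad D^\varepsilon_\pm(u)=\pm\sigma(t_\pm(u),u).$$

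For $f\in\mathcal F$ we have $0<D_\pm^\varepsilon(f)\uparrow D_\pm(f)$ as $\varepsilon\downarrow0$.

For $x,y>0$ define

$$\beta_1=\frac1y-\frac1x,\qquad\lambda_1=\Big(\frac1x+\frac1y\Big)^2,\qquad\beta_2=\frac{2\pi}{x+y}\cot\frac{\pi y}{x+y},\qquad\lambda_2=\frac{4\pi^2}{(x+y)^2}.$$

Direct differentiation gives the Riccati equations

$$2(\partial_y-\partial_x)\beta_j+\beta_j^2=-\lambda_j,\qquad j=1,2. \tag{3.1}$$

On each quadrant $[c,\infty)^2$ these four functions and their first derivatives are bounded. For $\beta_2$, note that it is antisymmetric, and that for $y\le x$ it equals $2y^{-1}z\cot z$ with $z=\pi y/(x+y)\le\pi/2$. The $\lambda_j$ decrease in each argument, and $G_j=I\,\lambda_j(D_+,D_-)$.

For $n\ge3$ take $g=1/\log n$ and $\varepsilon=1/\log\log n$. Let $L_g$ be the centred normal density with standard deviation $g$, and form the pilot estimator

$$\tilde f=\frac1n\sum_{i=1}^nL_g(\cdot-X_i).$$

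Our rules are

$$\hat a_n^{(j)}=\frac1n\,\beta_j\big(D^\varepsilon_+(\tilde f),D^\varepsilon_-(\tilde f)\big),\qquad j=1,2, \tag{3.2}$$

with $\hat a_n^{(j)}=0$ if $\varepsilon\|\tilde f'\|_\infty\ge1$. They are unchanged when the sample is translated.

The next lemma shows that the truncation costs nothing in the differential identity satisfied by $D_\pm$.

**LEMMA 3.1.** *For each $R$ there are $r,C>0$ with the following property. For $f\in\mathcal F_R$ and all small $\varepsilon$, uniformly in $f$, the functionals $D^\varepsilon_\pm$ are at least $1/C$ and are Lipschitz with constant $C/\varepsilon$ on the ball*

$$B=\{u\in H^2:\ \|u-f\|_{H^2}\le r\}.$$

*If $u\in H^3$ lies in the interior of $B$, then*

$$\frac d{d\tau}D^\varepsilon_\pm(u+\tau uu')\Big|_{\tau=0}=\mp I(u). \tag{3.3}$$

PROOF. Since $\int f=1$, comparison with a triangle gives $\|f\|_\infty^2\le2M_\pm(f)$. Also $I(f)=-\langle f,f''\rangle\le R\|f\|_\infty^{1/2}$. So $M_\pm$ are bounded away from zero on $\mathcal F_R$. The functionals $I$ and $M_\pm$ are Lipschitz on bounded subsets of $H^2$. Hence for small $r$ they take values in $[1/C,C]$ on $B$.

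The reflection $x\mapsto-x$ exchanges $D^\varepsilon_+$ with $D^\varepsilon_-$ and reverses the direction $uu'$. It therefore suffices to treat $D_+^\varepsilon$.

Write $\sigma(t,u)=\int\phi(t,u')$ with $\phi(t,z)=-z\log(1-tz)$, so that

$$\partial_t\phi=\frac{z^2}{1-tz},\qquad\partial_z\phi=-\log(1-tz)+\frac{tz}{1-tz}.$$

For small $\varepsilon$ we have $t_+(u)\ge1/(2\|u'\|_\infty)$, and $\partial_t\sigma\ge\frac23I(u)$ between $0$ and this value. Hence $D_+^\varepsilon(u)\ge I(u)/(3\|u'\|_\infty)$.

The function $\sigma$ is continuously differentiable on the open set $\{(t,u):\sup_xtu'(x)<1\}$ of $\mathbf R\times H^2$. At $t=t_+(u)$ we have $1-tu'\ge\varepsilon M_+(u)$. Therefore $|\partial_t\phi|\le Cu'^2/\varepsilon$ and $|\partial_z\phi|\le C|u'|/\varepsilon$, and the derivative of $\sigma$ there has norm at most $C/\varepsilon$. As $t_+$ is Lipschitz on $B$, the chain rule along segments gives the Lipschitz bound.

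To prove (3.3), put $z=u'$. The perturbed slope is $z+\tau(z^2+uz')$. As $\tau\to0$, its maximizers stay in a compact set and accumulate at maximizers of $z$. At those points $z'=0$, and so $z^2+uz'=M_+^2$. Thus the maximum is $M_++\tau M_+^2+o(\tau)$, and $dt_+/d\tau=-1$.

With $t$ fixed, integration by parts gives $\int uz'\,\partial_z\phi=-\int z\phi$. So the derivative of $\sigma$ in the direction $uu'$ is

$$\int(z^2\partial_z\phi-z\phi)=\int\frac{tz^3}{1-tz}.$$

Subtracting $\partial_t\sigma=\int z^2/(1-tz)$ leaves $-\int z^2=-I(u)$. ∎

Statements at a fixed density can be misleading in nonparametric problems [4], so we also record a uniform property. Let $G$ be a continuous function on $T(f)$. We say that a rule *secures* $G$ along the curve through $f$ if, for every compact interval $J\subset T(f)$,

$$\liminf_{n\to\infty}\ \inf\Big\{n^2\Gamma_n(\hat a,q)-G(t):\ t\in J,\ q\in\mathcal F,\ \|q-p_t\|_{H^4}\le\frac1{\log n}\Big\}\ge0. \tag{3.4}$$

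We can now prove the first main result.

**THEOREM 3.1.** *Assume (2.1) and (2.2), and let $j=1$ or $2$.*

(i) *For every $f\in\mathcal F$, $\ n^2\Gamma_n(\hat a^{(j)},f)\to G_j(f)$.*

(ii) *For every $R$, $\ n^2\Gamma_n(\hat a^{(j)},f)\ge G_j(f)-o(1)$ uniformly in $f\in\mathcal F_R$.*

(iii) *The rule $\hat a^{(j)}$ secures $t\mapsto G_j(p_t)$ along the curve through every $f\in\mathcal F$.*

PROOF. All estimates below are uniform in $f\in\mathcal F_R$. On the ball $B$ of Lemma 3.1 put

$$b=\beta_j(D_+^\varepsilon,D_-^\varepsilon),\qquad G^\varepsilon=I\,\lambda_j(D_+^\varepsilon,D_-^\varepsilon).$$

Both are bounded by $C$ and Lipschitz with constant $C/\varepsilon$. Let $\dot b(u)$ be the derivative of $b$ at $u$ in the direction $uu'$. By (3.1) and (3.3),

$$2\dot b(u)+I(u)b(u)^2=-G^\varepsilon(u) \tag{3.5}$$

for $u\in H^3$ in the interior of $B$. Extend $b$ to $H^2$ by composing it with the nearest point projection onto $B$. This preserves the bound and the Lipschitz constant. Put $Y=b(\tilde f)$.

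*Step 1: reduction to a covariance.* We have $\|L_g\|_{H^3}\le Cg^{-4}$. By (2.4), and (2.3) applied to $L_g$,

$$E\|\tilde f-E\tilde f\|_{H^3}^2\le Cg^{-8}/n,\qquad E\|\tilde f-f\|_{H^3}^2\le Cg^2. \tag{3.6}$$

By the same bounds, the event $\Omega=\{\|\tilde f-f\|_{H^2}<r\}$ has probability $1-O(n^{-3})$. On $\Omega$ we have $\hat a_n^{(j)}=Y/n$ for large $n$. As $Y$ and $\mathrm{DISE}_n$ are bounded, Lemma 2.1 yields

$$-n^2\Gamma_n(\hat a^{(j)},f)=2E\Big[Y\sum_{i}(K_h*f')(X_i)\Big]+I(f)\,EY^2+o(1). \tag{3.7}$$

*Step 2: removal of the kernel.* The function $\rho=K_h*f'-f'$ satisfies $E\rho(X_1)=0$ and $\|\rho\|_\infty\le Ch$. By (3.6),

$$\mathrm{Var}\,Y\le E\{Y-b(E\tilde f)\}^2\le C\varepsilon^{-2}g^{-8}/n.$$

The Cauchy–Schwarz inequality and (2.2) give

$$\Big|E\Big[Y\sum_i\rho(X_i)\Big]\Big|\le C\varepsilon^{-1}g^{-4}h\to0 .$$

So $K_h*f'$ may be replaced by $f'$ in (3.7).

*Step 3: integration by parts.* The variable $Y$ is a bounded Lipschitz function of $(X_1,\dots,X_n)$, and hence is differentiable almost everywhere. Since $ff'=(f^2/2)'$,

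$$E\Big[Y\sum_if'(X_i)\Big]=EZ,\qquad Z=-\frac12\sum_if(X_i)\frac{\partial Y}{\partial X_i}.$$

Here $Z$ is the derivative of $Y$ at $\tau=0$ when each $X_i$ is moved to $X_i-\tau f(X_i)/2$. Under this motion $\tilde f$ becomes $\tilde f+\tau W+o(\tau)$ in $H^2$, where

$$W=\frac1{2n}\sum_if(X_i)L_g'(\cdot-X_i).$$

The Lipschitz property of $b$ gives $|Z|\le C\varepsilon^{-1}g^{-4}$ almost surely. It also gives, on $\Omega$,

$$|Z-\dot b(\tilde f)|\le C\varepsilon^{-1}\|W-\tilde f\tilde f'\|_{H^2}.$$

Now $EW=L_g*(ff')$, and so

$$E\|W-\tilde f\tilde f'\|_{H^2}\le E\|W-EW\|_{H^2}+\|L_g*(ff')-ff'\|_{H^2}+\tfrac12E\|\tilde f^2-f^2\|_{H^3}.$$

The first term is $O(g^{-4}n^{-1/2})$ by (2.4). The second is $O(g)$ because $ff'$ is bounded in $H^3$. The third is $O(g)$ by (3.6). Since $g/\varepsilon\to0$, we obtain $EZ=E[\dot b(\tilde f)1_\Omega]+o(1)$.

*Step 4: conclusion.* By (3.6), $I(f)EY^2=E[I(\tilde f)b(\tilde f)^21_\Omega]+o(1)$. Insert this and the results of Steps 2 and 3 in (3.7), and apply (3.5). We get

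$$n^2\Gamma_n(\hat a^{(j)},f)=E[G^\varepsilon(\tilde f)1_\Omega]+o(1)=G^\varepsilon(f)+o(1), \tag{3.8}$$

where the last step uses $E\|\tilde f-f\|_{H^2}/\varepsilon\to0$. As $G^\varepsilon(f)\downarrow G_j(f)$ when $\varepsilon\downarrow0$, both (i) and (ii) follow.

For large $n$, all the densities $q$ and $p_t$ in (3.4) lie in one class $\mathcal F_R$. For them,

$$G^\varepsilon(q)\ge G^\varepsilon(p_t)-\frac{C}{\varepsilon\log n}\ge G_j(p_t)-o(1).$$

Thus (3.8) also proves (iii). ∎

## 4. Optimality of the Second Order Gain

The score of $p_t$ is $p_t'$, whereas $S_n$ involves $K_h*p_t'$. The difference matters at order $n^{-2}$ for bandwidths such as $n^{-1/5}$. We remove it by perturbing the curve, using the standard energy method for hyperbolic equations.

**LEMMA 4.1.** *Let $f$ be a density in $H^6$ and let $J\subset T(f)$ be a compact interval. For large $n$ there are densities $q_{n,t}\in\mathcal F$, continuous in $t\in J$, such that*

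$$q_{n,t}=f\exp\int_0^tK_h*q_{n,r}'\,dr,\qquad\sup_{t\in J}\|q_{n,t}-p_t\|_{H^4}=O(h_n).$$

*Here $J$ is enlarged, if necessary, to contain $0$.*

PROOF. The operator $Au=K_h*u'$ is convolution with the odd finite signed measure $\mu=dK_h$. For fixed $h$ it is bounded on $H^4$. So the equation

$$\partial_tq=q\,Aq,\qquad q_0=f,$$

has a unique local solution in $H^4$, which continues as long as its norm stays bounded. The solution has the stated exponential form, and hence is nonnegative and integrable. Also $\frac d{dt}\int q=\langle q,Aq\rangle=0$. Thus each $q_t$ is a density.

The difference $e=q_t-p_t$ satisfies

$$\partial_te=q\,Ae+e\,Ap+p\,(Ap-p').$$

By (2.3) and Lemma 2.2, the last two terms have $H^4$ norms at most $C\|e\|_{H^4}$ and $Ch$, with $C$ independent of $h$. For the first term, let $0\le k\le4$ and write

$$(qAe)^{(k)}=q\,Ae^{(k)}+\sum_{i=1}^k\binom ki q^{(i)}\,K_h*e^{(k-i+1)}.$$

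Each summand has $L^2$ norm at most $C\|q\|_{H^4}\|e\|_{H^4}$. To see this, bound $q^{(i)}$ in the supremum norm if $i\le3$, and bound $K_h*e'$ in the supremum norm if $i=4$. For $v=e^{(k)}$, the oddness of $\mu$ gives

$$2|\langle v,qAv\rangle|=\Big|\iint\{q(x)-q(x-y)\}v(x)v(x-y)\,\mu(dy)\,dx\Big|\le\|q'\|_\infty\|v\|^2\int|y|\,|\mu|(dy).$$

The last integral equals $\int|y|\,|dK(y)|$, whatever the value of $h$.

Consequently, as long as $\|e\|_{H^4}\le1$,

$$\Big|\frac d{dt}\|e\|_{H^4}^2\Big|\le C(\|e\|_{H^4}^2+h^2).$$

Since $e=0$ at $t=0$, Gronwall's inequality gives $\|e\|_{H^4}\le Ch$. For small $h$ this is less than $1$, so the solution and the bound extend to all of $J$. ∎

**LEMMA 4.2.** *In the situation of Lemma 4.1, let $w$ be a $C^1$ function vanishing outside $J$, with derivative $\dot w$. Then*

$$\limsup_{n\to\infty}\ \sup_{\hat a}\ n^2\int_J\Gamma_n(\hat a,q_{n,t})\,w(t)^2dt\le4\int_J\frac{\dot w(t)^2}{I(p_t)}\,dt .$$

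PROOF. The densities $p_t$ and $q_{n,t}$, for $t\in J$ and large $n$, form a subset of some $\mathcal F_R$ that is compact in $L^2$. Fix $\eta\in(0,1)$ and take $\alpha$ from Lemma 2.1(iii). Put

$$\bar a=\hat a_n1\{|\hat a_n|\le\alpha\},\qquad m(t)=E_{q_{n,t}}\bar a .$$

The score of $q_{n,t}$ is the bounded function $K_h*q_{n,t}'$. Hence $m$ is continuously differentiable, and $\dot m=nE_{q_{n,t}}[\bar aS_n]$ exactly. Lemma 2.1 and Jensen's inequality give

$$-\Gamma_n(\hat a,q_{n,t})\ge\frac2n\dot m+(1-\eta)I(q_{n,t})\,m^2-Ce^{-cn}.$$

Multiply by $w^2$, integrate the first term by parts, and complete the square in $wm$:

$$\begin{aligned}-\int\Gamma_n(\hat a,q_{n,t})w^2\,dt&\ge\int\Big\{-\frac4n\dot w\,wm+(1-\eta)I(q_{n,t})w^2m^2\Big\}dt-Ce^{-cn}\\&\ge-\frac4{(1-\eta)n^2}\int\frac{\dot w^2}{I(q_{n,t})}\,dt-Ce^{-cn}.\end{aligned}$$

Let $n\to\infty$ and then $\eta\to0$. ∎

We first show that $n^{-2}$ is the right order.

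**THEOREM 4.1.** *Assume (2.1) and (2.2).*

(i) *For every nonempty open set $U\subset\mathcal F$,*

$$\sup_{\hat a}\inf_{f\in U}\Gamma_n(\hat a,f)=O(n^{-2}).$$

(ii) *For every rule and every sequence $r_n\to\infty$, the set of $f$ at which $\liminf_n n^2\Gamma_n(\hat a,f)/r_n>0$ is meagre in the Baire space $\mathcal F$.*

PROOF. By mollification, $U$ contains a density $f\in H^6$. If $J$ is a short interval about $0$, then $q_{n,t}\in U$ for all $t\in J$ and large $n$. Lemma 4.2 gives (i).

By Scheffé's theorem, convergence in $\mathcal F$ implies convergence in $L^1$. So $\mathcal F$ has the same topology under the norm of $L^1\cap H^4$, for which it is complete. By (2.6), $\Gamma_n(\hat a,\cdot)$ is continuous on $\mathcal F$. The sets

$$\{f:\ n^2\Gamma_n(\hat a,f)\ge r_n/k\ \text{ for all }n\ge k\},\qquad k=1,2,\dots,$$

are therefore closed. They have empty interior by (i), and their union contains the set in (ii). ∎

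The second main result shows that the constants of Theorem 3.1 are sharp.

**THEOREM 4.2.** *Assume (2.1) and (2.2). Let $f$ be a density in $H^6$, and put $D=D_+(f)+D_-(f)$. Suppose that some rule secures $G$ along the curve through $f$.*

(i) *We have*

$$\inf_{t\in T(f)}\frac{G(t)}{I(p_t)}\le\frac{4\pi^2}{D^2},$$

*and the rule $\hat a^{(2)}$ attains this bound.*

(ii) *If $G(t)\ge G_1(p_t)$ for all $t$, then equality holds for all $t$. The same is true of $G_2$ when $D<\infty$.*

*In particular, a nonnegative function that is not identically zero can be secured if and only if $\min\{D_+(f),D_-(f)\}<\infty$.*

PROOF. By (2.2), the densities $q_{n,t}$ eventually lie in the neighbourhoods used in (3.4). So Lemma 4.2 gives $\int Gw^2dt\le4\int\dot w^2/I(p_t)\,dt$ for every $C^1$ function $w$ of compact support in $T(f)$. Change to the variable $s$ of (2.9), and write $\Lambda(s)=G(t)/I(p_t)$. Then

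$$\int\Lambda w^2\,ds\le4\int\Big(\frac{dw}{ds}\Big)^2ds\qquad\text{for all }w\in C_c^1(-D_-,D_+). \tag{4.1}$$

On an interval of length $D\le\infty$, the infimum of $\int(dw/ds)^2/\int w^2$ is $\pi^2/D^2$. This proves the bound in (i). By Lemma 2.2, $G_2(p_t)/I(p_t)=4\pi^2/D^2$ for all $t$, so Theorem 3.1(iii) shows that it is attained.

For (ii), put $x=D_+-s$ and $y=D_-+s$, so that $G_j(p_t)/I(p_t)=\lambda_j(x,y)$. For $j=1$ let $\omega=\sqrt{xy}$, omitting any infinite factor. For $j=2$ let $\omega=\sin(\pi y/D)$. In every case $\omega>0$ and $-4\omega''=\lambda_j\omega$, with primes now denoting derivatives in $s$. Also, in every case, $z(s)=\int_0^s\omega^{-2}$ maps $(-D_-,D_+)$ onto $\mathbf R$.

Put $w=\omega\zeta$ in (4.1) and integrate by parts. This gives

$$\int(\Lambda-\lambda_j)\,\omega^2\zeta^2ds\le4\int\omega^2\zeta'^2ds .$$

Take $\zeta(s)=\zeta_0(z(s)/k)$, where $\zeta_0\in C_c^1(\mathbf R)$ and $\zeta_0(0)=1$. The right side equals $4k^{-1}\int\zeta_0'^2$, which tends to $0$ as $k\to\infty$. If $\Lambda\ge\lambda_j$, then Fatou's lemma and continuity force $\Lambda=\lambda_j$.

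Finally, if one of $D_\pm$ is finite, then $\hat a^{(1)}$ secures the positive function $G_1(p_t)$. If both are infinite, then $G_1(p_t)\equiv0$ and (ii) applies. ∎

## 5. Almost Sure Behaviour of $\mathrm{DISE}_n(\hat a_n)$

We return to Takeuchi's criterion. The exceptional null set below is of the kind found by Le Cam [12] for superefficiency. We use the following result of Blackwell and Dubins [2]. If $Z_n$ are uniformly bounded, $Z_n\to Z$ almost surely, and the $\sigma$-fields $\mathcal A_n$ increase to $\mathcal A_\infty$, then

$$E[Z_n\mid\mathcal A_n]\to E[Z\mid\mathcal A_\infty]\quad a.s. \tag{5.1}$$

**THEOREM 5.1.** *Assume (2.1) and (2.2). Let $f\in\mathcal F$ and let $\hat a$ be any rule. For Lebesgue almost every $t\in T(f)$, the following hold when the true density is $p_t$.*

(i) *With probability one, if $\hat a_n\ne0$ infinitely often, then $\mathrm{DISE}_n(\hat a_n)>0$ infinitely often.*

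(ii) $\liminf_nP\{\mathrm{DISE}_n(\hat a_n)<0\}\le\frac12$.

PROOF. By (2.8), the log likelihood along the curve is $\ell_n(t)=\sum_i\int_0^tp_r'(X_i)\,dr$. Thus

$$\dot\ell_n(t)=\sum_ip_t'(X_i),\qquad\ddot\ell_n(t)=\sum_i\chi_t(X_i),\qquad\chi_t=(p_tp_t')'.$$

By Lemma 2.2, $\chi_t$ is continuous in $t$ for the supremum norm. Also $\int p_tp_t'=0$ and $\int p_t\chi_t=-V(t)$, where $V(t)=\int p_tp_t'^2>0$. Hence every point of $T(f)$ has a neighbourhood in which $\int p_\theta\chi_t\le-2c<0$ for all $\theta$ and $t$. Let $J$ be any nondegenerate compact interval in such a neighbourhood.

Draw $\theta$ uniformly from $J$, and then draw $X_1,X_2,\dots$ independently from $p_\theta$. Let $P$ be the joint law and let $\mathcal A_n=\sigma(X_1,\dots,X_n)$. The quantities $S_n$, $\Delta_n$ and $\mathrm{DISE}_n$ now refer to the true density $p_\theta$.

Almost surely, $\dot\ell_n(\theta)/n\to0$, and $\ddot\ell_n(t)/n\to\int p_\theta\chi_t$ uniformly on $J$. So eventually $\ddot\ell_n\le-cn$ on $J$. The maximizer $\hat t_n$ of $\ell_n$ on $J$ then converges to $\theta$ and is eventually interior.

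The posterior density of $\sqrt n(\theta-\hat t_n)$ at $z$ is proportional to

$$\exp\{\ell_n(\hat t_n+z/\sqrt n)-\ell_n(\hat t_n)\}.$$

This is at most $e^{-cz^2/2}$ and converges to $e^{-V(\theta)z^2/2}$. Moreover $n^{-1/2}\dot\ell_n(\hat t_n+z/\sqrt n)\to-V(\theta)z$, locally uniformly in $z$. By dominated convergence, the conditional law of $n^{-1/2}\dot\ell_n(\theta)$ given $\mathcal A_n$ converges almost surely to $N(0,V(\theta))$.

Given $\theta$, the difference $nS_n-\dot\ell_n(\theta)$ is a sum of $n$ independent centred variables bounded by $Ch_n$. Hoeffding's inequality, (2.2) and the Borel–Cantelli lemma show that it is $o(\sqrt n)$ almost surely. Likewise $\Delta_n\to0$ almost surely, by Lemma 2.1(i). Applying (5.1) to indicator functions, we find that almost surely, for each fixed $\delta>0$,

$$P\{S_n>0\mid\mathcal A_n\}\to\tfrac12,\qquad P\{S_n<0\mid\mathcal A_n\}\to\tfrac12,\qquad P\{\Delta_n\le\delta\mid\mathcal A_n\}\to1 .$$

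Apply Lemma 2.1(iii) to $\mathcal C=\{p_t:t\in J\}$. It shows that $\Delta_n\le\delta$ and $\hat a_nS_n>0$ together imply $\mathrm{DISE}_n(\hat a_n)>0$. Since $\hat a_n$ is $\mathcal A_n$-measurable,

$$P\{\mathrm{DISE}_n(\hat a_n)>0\mid\mathcal A_n\}\ge\tfrac12\,1\{\hat a_n\ne0\}-o(1)\quad a.s. \tag{5.2}$$

Let $E_N$ be the event that $\mathrm{DISE}_m(\hat a_m)\le0$ for all $m\ge N$. As $\theta=\lim\hat t_n$, this event belongs to $\mathcal A_\infty$ up to a null set. By (5.1), $P(E_N\mid\mathcal A_n)\to1$ almost surely on $E_N$. On the other hand, for $n\ge N$, (5.2) gives

$$P(E_N\mid\mathcal A_n)\le1-\tfrac12\,1\{\hat a_n\ne0\}+o(1).$$

So almost surely on $E_N$, $\hat a_n=0$ for all large $n$. Taking the union over $N$ and using Fubini's theorem, we get (i) for almost every $t\in J$. The interiors of countably many such intervals cover $T(f)$.

Since $\mathrm{DISE}_n(0)=0$, (5.2) also gives $\limsup_nP\{\mathrm{DISE}_n(\hat a_n)<0\}\le\frac12$ under the joint law. By Fatou's lemma, the lower limit in (ii) has average at most $\frac12$ over every such $J$. Lebesgue's differentiation theorem completes the proof. ∎

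Thus a rule that is asymptotically efficient at every $f\in\mathcal F$ is almost surely eventually zero at almost every point of every curve. Every nonempty open subset of $\mathcal F$ contains an arc of a curve, as in the proof of Theorem 4.1. Hence no rule achieves $\mathrm{DISE}_n(\hat a_n)<0$ eventually almost surely throughout such a set. This applies in particular to the plug-in and cross-validation estimators suggested in [18].

## 6. Numerical Example

Let $f$ be the standard normal density $\varphi$, as in the simulations of [18]. Then $I=1/(4\sqrt\pi)$ and $M_\pm=\varphi(1)$. Expand the logarithms in (1.1) and use

$$\int\Big(\frac{\varphi'}{\varphi(1)}\Big)^{2k}dx=\frac{e^k\,\Gamma(k+\frac12)}{k^{k+1/2}},$$

where $\Gamma$ is the gamma function. The odd powers integrate to zero, and we obtain

$$D_+=D_-=\varphi(1)\sum_{k=1}^\infty\frac{e^k\,\Gamma(k+\frac12)}{(2k-1)\,k^{k+1/2}}\approx1.13 .$$

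Table 1 lists the resulting gains.

**Table 1.** Leading term of the gain at the standard normal density

| Shift | Uses $f$ | Gain |
|---|---|---|
| $a_n$ | yes | $0.217\,n^{-1}$ |
| $\hat a_n^{(1)}$ | no | $0.44\,n^{-2}$ |
| $\hat a_n^{(2)}$ | no | $1.09\,n^{-2}$ |

The rule $\hat a^{(2)}$ therefore recovers asymptotically a fraction of about $5/n$ of the gain of $a_n$. By Theorem 4.2, no rule secures more than this rule does along the whole curve.

The pilot constants in (3.2) were chosen to make the proof uniform, and the convergence in Theorem 3.1 may be very slow. We make no claim about these rules at moderate sample sizes. Data-dependent bandwidths and multivariate densities are not covered.
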